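# Rank Collapse of Maxout Networks and an Exponential Width Threshold for Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how wide a deep maxout network must be for gradient flow to train it from a Gaussian initialization. The network has depth $L$, rank $K\ge3$ and no biases. Its weights have the variance $1/(\mathscr M\cdot\text{fan-in})$ recommended by Tseran and Montúfar, where $\mathscr M>1$ is the second moment of the maximum of $K$ standard Gaussians. We prove a sharp threshold at width $\mathscr M^{(1+o(1))L}$, for both the square and the cross-entropy loss. Above it, gradient flow quickly fits any fixed dataset whose inputs lie on distinct rays. Below it, and down to width $L/K$, the network maps all inputs close to one ray for a time superpolynomial in $L$. For the square loss and a class of datasets that includes balanced classification of normalized inputs, we show that training quickly reaches the loss of the best rank-one approximation of the labels and stays there for time at least $\mathscr M^{(1/2-o(1))L}$. The proofs rest on a rank collapse theorem that holds simultaneously for all inputs and all weights within distance of order $\sqrt L$ of the initialization.

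## 1 Introduction

We study the training of deep maxout networks from Gaussian initial weights. Tseran and Montúfar (2023) analyzed the gradients of these networks at initialization. They recommended the variance $c/\text{fan-in}$ with $c=1/\mathscr M$, widths of at least $L/K$, and a moderate rank such as $K=5$. They left open what this initialization does at later stages of training.

We answer this question for networks without biases. For every $K\ge3$, the width needed for training in polynomial time is exponential in the depth, about $1.8^L$ for $K=5$. The recommended variance preserves one direction of the signal, while all other directions shrink by a factor $\sqrt c$ per layer. We prove that this happens for all inputs at once, that it survives large changes of the weights, and that training is too slow to undo it.

**Maxout networks.** The maxout unit of Goodfellow et al. (2013) outputs the largest of $K$ trainable pre-activations. Tseran and Montúfar (2021) proposed $c=1/\mathscr M$ in order to balance the forward pass. Their later work describes a directional derivative of the network through the angle between the propagated direction and the activation vector. It argues heuristically that the two vectors align when $K\ge3$, and concludes that the gradients are stable (Tseran and Montúfar, 2023, Theorem 3.3 and Remark 3.4). This alignment is our starting point. We show that it comes from the decay of all singular values of the Jacobian except the first.

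**Rank collapse.** Mean-field theory identifies an ordered phase in which the representations of fixed inputs merge exponentially fast (Poole et al., 2016; Schoenholz et al., 2017). The limiting neural tangent kernel (NTK) is then nearly of rank one, which predicts slow training of the linearized model (Xiao et al., 2020; Martens et al., 2021). At finite width, loss of rank has been studied through products of random matrices (Daneshmand et al., 2020; Haas et al., 2026). These results do not exclude that a finite network repairs its representation by moving away from the initialization.

**Bounds over all inputs.** Dirksen et al. (2025) determine the Lipschitz constants of random ReLU networks whose width is much larger than their input dimension. Berlyand et al. (2026) study contraction properties of random ReLU autoencoders. We need to control a block of layers on the whole sphere of hidden activations, since training can steer the input of the block anywhere. We also need the exact exponential rate, and stability under changes of the weights.

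**Width and training time.** Gradient descent can take superpolynomial time on narrow deep linear networks (Shamir, 2019; Hu et al., 2020), but a width nearly linear in the depth removes the problem (Du and Hu, 2019). For ReLU networks without biases, width and time polynomial in the depth suffice (Allen-Zhu et al., 2019). The guarantee of Du et al. (2019) for smooth fully-connected networks assumes exponential width. To our knowledge, exponential width has not previously been proved necessary for a standard architecture at its variance-preserving initialization.

**Contributions.**

- We prove **rank collapse on all inputs** (Theorem 3.1). It persists in a ball of radius of order $\sqrt L$ around the initialization (Corollary 3.2).
- We obtain a **sharp width threshold** for training (Theorem 3.3). It applies to every dataset with inputs on distinct rays and to every variance for which the activations do not explode. The lower bound uses no linearization and also covers gradient descent.
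- For a class of datasets we identify **what is learned below the threshold**, and we prove that the resulting plateau lasts exponentially long (Theorem 3.4).

## 2 Preliminaries

**Architecture.** The network is $\mathcal N(x)=W^{(L)}\phi_{L-1}\circ\cdots\circ\phi_1(x)$, with $n_0$ inputs, $n_L$ outputs and hidden layers of width $n$. The matrix $W^{(l)}$ of a hidden layer has $nK$ rows $W^{(l)}_{j,k}$, and
$$\phi_l(x)_j=\max_{k\in[K]}\langle W^{(l)}_{j,k},x\rangle,\qquad j\in[n].$$
The initial weights are independent, with law $N(0,c/\text{fan-in})$ in the hidden layers and $N(0,1/n)$ in the output layer. This is the model of Tseran and Montúfar (2023) with biases fixed at zero, as in their Corollary 5.4.

Throughout, $K\ge3$ and $\mathscr M=\mathbb E\,\Xi^2$, where $\Xi$ is the maximum of $K$ independent standard Gaussians. For $K=3,4,5$ one has $\mathscr M\approx1.28,\,1.55,\,1.80$. We write $\theta$ for the vector of all weights and $x^{(l)}$ for the output of layer $l$. The layers $2,\dots,L-1$ form the *body* $\Phi\colon\mathbb R^n\to\mathbb R^n$. Primes mark objects that belong to perturbed weights $\theta'$.

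**Patterns and Jacobians.** A *pattern* $\sigma$ selects one row for each unit, and so turns the network into a linear one. It is *active* at $x$ if every selected row attains its maximum. The product of the selected matrices is then called a *Jacobian at $x$*.

We use $\|\cdot\|$ for the Euclidean and spectral norms, $s_1\ge s_2\ge\cdots$ for singular values, and $\hat x=x/\|x\|$. The quantity
$$d(x,y)=\inf_{t>0}\|tx-y/t\|=\sqrt{\|x\|\|y\|}\;\|\hat x-\hat y\|$$
measures how far $x$ and $y$ are from a common ray. It is zero if either vector is zero.

**Data and losses.** We fix nonzero inputs $x_1,\dots,x_m$, none of which is a positive multiple of another. Let $F=[f_1,\dots,f_m]$ with $f_i=\mathcal N(x_i)$. The loss $\mathcal L$ is either the square loss $\frac12\|F-Y\|_F^2$ or the cross-entropy $-\sum_i\log\operatorname{softmax}(f_i)_{y_i}$. Put
$$\mathcal R=\{vr^T: v\in\mathbb R^{n_L},\ r\in[0,\infty)^m\},\qquad \mathcal L_{\rm ray}=\inf_{F\in\mathcal R}\mathcal L(F).$$
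For the square loss, $\mathcal L_{\rm ray}>0$ unless all labels lie on one ray. For the cross-entropy, $\mathcal L_{\rm ray}\ge(m-m_*)\log2$, where $m_*$ is the size of the largest class.

**Descent paths.** All layers are trained. A *backpropagation gradient* is the gradient of $\mathcal L$ with respect to $\theta$, computed with one active pattern for each input. A *generalized gradient* is a convex combination of these. Fix $\alpha\in(0,1]$. A *descent path* is one of the following.

- *Gradient flow*: a locally absolutely continuous curve for which $-\dot\theta(t)$ is a generalized gradient at almost every $t$. This includes the solutions of the Clarke differential inclusion.
- *Gradient descent with sufficient decrease*: $\theta_{k+1}=\theta_k-h_kG_k$, where $G_k$ is a backpropagation gradient, $0<h_k\le1$, and $\mathcal L(\theta_{k+1})\le\mathcal L(\theta_k)-\alpha h_k\|G_k\|^2$. Statements about it refer to the iterates, at the times $t_k=\sum_{j<k}h_j\le k$.

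## 3 Results

### 3.1 Rank Collapse on All Inputs

**Theorem 3.1 (Uniform rank collapse).** *Let $c,\varepsilon>0$. There is $\kappa=\kappa(K,c,\varepsilon)>0$ such that for all $n,L\ge1/\kappa$ the following hold with probability at least $1-Le^{-\kappa n}$.*

*(i) Every Jacobian $J$ of $\Phi$ at every unit vector $x\in\mathbb R^n$ satisfies*
$$e^{-\varepsilon L}(c\mathscr M)^{L/2}\le\|Jx\|\le s_1(J)\le e^{\varepsilon L}(c\mathscr M)^{L/2},\qquad s_2(J)\le e^{\varepsilon L}c^{L/2}.$$

*(ii) For all weights with $\sum_{l=2}^{L-1}\|W'^{(l)}-W^{(l)}\|\le\kappa L$ and all $x,y\in\mathbb R^n$,*
$$d(\Phi'(x),\Phi'(y))\le e^{\varepsilon L}c^{L/2}\,d(x,y).$$

In particular, $s_2/s_1$ is exponentially small for every choice of $c$.

Appendix B contains the proof. A direct union bound over a net of inputs fails, because the required size of the net grows too quickly with the depth. We instead surround a hypothetical bad input by an ellipsoid of inputs with nearly the same trajectory. We then count these inputs with a weight inverse to the volume of the ellipsoid, in the spirit of the Kac–Rice formula. For $K\ge3$ this weight has a controlled moment of order greater than one, because $|\Xi|$ strictly dominates the absolute value of a standard Gaussian.

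**Corollary 3.2 (Collapse of all nearby networks).** *Let $c,\varepsilon>0$ and $n\ge L/K$. There is $\kappa>0$ such that, with probability tending to one as $L\to\infty$, every network with $\|\theta'-\theta\|\le\kappa\sqrt L$ maps the unit ball of $\mathbb R^{n_0}$ to within distance $e^{\varepsilon L}\sqrt{nc^L}$ of a ray.*

### 3.2 The Width Threshold

For $c>1/\mathscr M$ the mean squared activations grow exponentially with the depth. We treat all remaining values of $c$.

**Theorem 3.3 (Sharp width threshold).** *Fix the data and the loss, and let $0<c\le1/\mathscr M$ and $\varepsilon,\beta\in(0,1)$. There is $\gamma>0$ such that, for all sufficiently large $L$, the following hold with probability at least $1-\beta$.*

*(i) If $L/K\le n\le c^{-(1-\varepsilon)L}$, then every descent path satisfies*
$$\mathcal L(t)\ge\mathcal L_{\rm ray}-e^{-\gamma L}\qquad\text{for all }t\le e^{\gamma\sqrt L}.$$
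*At all these times the network maps the unit ball to within distance $e^{-\gamma L}$ of a ray.*

*(ii) If $n\ge c^{-(1+\varepsilon)L}$, then every gradient flow satisfies*
$$\mathcal L(t)\le e^{-\gamma L}\qquad\text{for all }t\ge e^{-\gamma L}.$$

We prove part (i) in Appendix D by showing that a descent path has length $O(\log t)$ at time $t$. It therefore needs time $e^{\Omega(\sqrt L)}$ to leave the ball of Corollary 3.2. The length bound comes from a Łojasiewicz inequality for the outputs, whose constants do not depend on the network. For part (ii), Appendix E shows that the exponentially small backward signal is stable in relative terms.

### 3.3 The Rank-One Plateau

Let $\bar r$ be the unit vector proportional to $(\|x_1\|,\dots,\|x_m\|)$, and let $Y_{-i}$ be $Y$ without its $i$th column.

**Theorem 3.4 (Exponentially long plateau).** *Take the square loss with $Y\ne0$. Let $c=1/\mathscr M$, $L=o(n)$ and $\log n=o(L)$. Assume that*
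$$\text{(a)}\ \ \|Y\bar r\|=\|Y\|\qquad\text{or}\qquad\text{(b)}\ \ \|Y\bar r\|>\max_i\|Y_{-i}\|.$$
*For $\varepsilon,\beta\in(0,1/2)$ there is a constant $C$ such that, for large $L$ and with probability at least $1-\beta$, every descent path satisfies*
$$\Big|\mathcal L(t)-\frac12\sum_{j\ge2}s_j(Y)^2\Big|\le Ce^{-t/C}+\frac1T\qquad\text{for all }t\le T:=\mathscr M^{(1/2-\varepsilon)L}.$$

The proof is given in Appendix F. Condition (a) holds for one-hot labels with classes of equal size and inputs of equal norm. Condition (b) is open. By the Perron–Frobenius theorem, it holds near the same datasets when label smoothing is used.

Under (b), the top right singular vector of $Y$ generally differs from $\bar r$. The network thus learns one scalar function of the input, in a time independent of its depth and width. A second scalar takes exponentially long.

## 4 Implications to Initialization and Network Architecture

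**Variance and rank.** Among the values $c\le1/\mathscr M$, the choice $c=1/\mathscr M$ gives the smallest threshold. In this sense it is the best one. However, the widths $n\ge L/K$ do not suffice, and the base $\mathscr M$ of the threshold increases from $1.28$ to $1.80$ between ranks three and five.

**NTK regime.** Corollary 3.2 does not involve an optimizer. Below the threshold, any method that gets a fixed amount under $\mathcal L_{\rm ray}$ must move the weights by $\Omega(\sqrt L)$. Arguments that keep the weights near this initialization therefore require exponential width.

**An alternative initialization.** The same architecture can be trained at small width if the $K$ rows of each unit share a common part. The following observation adapts the standard use of small residual branches (Du et al., 2019; Zhang et al., 2019). Its short proof is in Appendix G.

**Proposition 4.1 (Near-identity initialization).** *Take the square loss, $c=1/\mathscr M$ and $L=o(n)$. Replace each initial row $W^{(l)}_{j,k}$ of the body by the $j$th standard basis vector plus $\frac\tau LW^{(l)}_{j,k}$, where $\tau>0$ is a sufficiently small constant. For $\beta>0$ there is $C$ such that, for large $L$ and with probability at least $1-\beta$, gradient flow satisfies $\mathcal L(t)\le e^{-nt/C}\mathcal L(0)$ for all $t$.*

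## 5 Discussion

For maxout networks of rank at least three, stabilizing the activations controls only one singular value of the Jacobian. We showed that the decay of the others determines whether gradient flow can train the network in polynomial time, with a transition at width $c^{-L}$.

**Limitations.** The networks have no biases. With trained biases, later layers might decode a single scalar into several classes, and we do not claim that the loss bounds extend to that case. Stochastic gradients, momentum and Adam are not covered. The results are asymptotic in $L$ for fixed data. They do not conflict with the experiments of Tseran and Montúfar (2023), which use stochastic optimizers and about 20 layers, where $\mathscr M^{L/2}\approx360$. Theorem 3.3(ii) concerns gradient flow only. For general data, our time bound is superpolynomial rather than exponential.

**Future work.** It remains open whether the exponential time bound holds for all datasets, and whether $\mathscr M^{L/2}$ is the true duration of the plateau. Convolutional networks with max-pooling are a natural next case.

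# Appendix

- A. Notation and Basics
- B. Rank Collapse on All Inputs
- C. Basics on Training
- D. Training below the Threshold
- E. Training above the Threshold
- F. The Rank-One Plateau
- G. Near-Identity Initialization

## A Notation and Basics

The letter $C$ denotes constants that may change between occurrences. They may depend on $K,c,\varepsilon,\alpha,\beta$ and the data, but not on $n$, $L$ or the descent path. We write $P_x$ for the orthogonal projection onto $x^\perp$, $\|\cdot\|_*$ for the nuclear norm, and $\phi_W$ for the maxout layer with matrix $W$.

**Deterministic facts.** We have $\|\phi_W(x)-\phi_{W'}(x')\|\le\|Wx-W'x'\|$. A positively homogeneous $\lambda$-Lipschitz map increases $d$ by at most a factor $\lambda$, by the first formula for $d$. The product $s_1s_2$ is the largest expansion of area and is submultiplicative. For a unit vector $x$ with $Jx\ne0$, comparing areas of parallelograms gives
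$$\|P_{Jx}J\|\le s_1(J)s_2(J)/\|Jx\|.\tag{1}$$

**Gaussian facts** (see Vershynin, 2018). A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2\lambda^2}$. A standard Gaussian $N\times n$ matrix $H$ has $\mathbb E\|H\|\le\sqrt N+\sqrt n$. For a closed set $V$ of unit vectors and $g\sim N(0,I_N)$, the inequality of Gordon (1985) gives
$$\mathbb E\min_{\|x\|=1}\max_{v\in V}\langle v,Hx\rangle\ge\mathbb E\max_{v\in V}\langle v,g\rangle-\sqrt n.\tag{2}$$

**Definable functions.** The real field with exponentiation is o-minimal (Wilkie, 1996): its definable subsets of $\mathbb R$ are finite unions of points and intervals. A definable family of nonempty sets has a definable selection. A definable function $h(z)$ is $C^1$ for small $z>0$, has a definable derivative, and has a limit in $[-\infty,\infty]$ as $z\downarrow0$ (van den Dries, 1998). Applying the last fact to $zh'$ and to $h'$, and integrating, we get
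$$|h|\le2\log(1/z)\ \Rightarrow\ h'=O(1/z),\qquad\quad |h|\le z^2\ \Rightarrow\ h'\to0.\tag{3}$$

## B Rank Collapse on All Inputs

By homogeneity we take $c=1$ in Sections B.1 and B.2. Put $\Lambda=\sqrt K+2$.

### B.1 Estimates for a Single Layer

**Lemma B.1.** *For large $n$, with probability at least $1-e^{-n/C}$, a body layer satisfies $\|W\|\le\Lambda$ and $\|\phi_W(x)\|\ge\|x\|/10$ for all $x$.*

*Proof.* The first bound follows from concentration. For the second, let $V$ be the set of nonnegative unit vectors in $\mathbb R^{nK}$. Then
$$\sqrt K\,\|\phi_W(x)\|\ge\|(Wx)_+\|\ge\max_{v\in V}\langle v,Wx\rangle,$$
and $\mathbb E\max_{v\in V}\langle v,g\rangle=(1+o(1))\sqrt{nK/2}$. Apply (2) and concentration, noting that $1/\sqrt2-1/\sqrt K>0.12$. ∎

Define $I(r)=\frac12(r^2-1-\log r^2)$ for $0<r\le1$, and $I(r)=0$ for $r\ge1$.

**Lemma B.2.** *Let $\zeta^2$ be the average of $n$ independent copies of $\Xi^2$, and let $\bar\zeta=\max\{\zeta,1/10\}$. There is $p\in(1,2]$, depending only on $K$, such that $\mathbb E\,e^{pnI(\bar\zeta)}\le5n$.*

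*Proof.* Let $g\sim N(0,1)$, $u>0$ and $a=\Pr(g\le u)$. Since $K\ge3$,
$$\Pr(|\Xi|\le u)=a^K-(1-a)^K=(2a-1)\sum_{j=0}^{K-1}a^j(1-a)^{K-1-j}<2a-1=\Pr(|g|\le u).$$
Hence $\mathscr M>1$, and $\mathbb Ee^{-t\Xi^2}<(1+2t)^{-1/2}$ for $t>0$. Chernoff's bound gives $\Pr(\zeta\le r)\le e^{-nI_K(r)}$, where
$$I_K(r)=\sup_{t\ge0}\big(-tr^2-\log\mathbb Ee^{-t\Xi^2}\big).$$
For $r<1$, the choice $t=(r^{-2}-1)/2$ shows $I_K(r)>I(r)$. Also $I_K(1)>0$, because $\mathscr M>1$. The function $I_K-I$ is lower semicontinuous, so it has a positive minimum on $[1/10,1]$. Thus $I_K\ge pI$ on this interval for some $p\in(1,2]$.

It follows that $\Pr(e^{pnI(\bar\zeta)}\ge v)\le1/v$ for $v>1$. Integrating up to the largest possible value gives a mean of at most $1+pnI(1/10)\le5n$. ∎

**Lemma B.3.** *Let $A_1,\dots,A_b$ be independent $(n-1)\times(n-1)$ matrices with i.i.d. $N(0,1/n)$ entries. For $r_1,\dots,r_b>0$,*
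$$\mathbb E\det\Big(\mathrm{Id}+\sum_{l=1}^b\frac{(A_l\cdots A_1)^T(A_l\cdots A_1)}{(r_1\cdots r_l)^2}\Big)\le(b+1)^n\prod_{l=1}^be^{2nI(r_l)}.$$

*Proof.* Let $S$ be positive semidefinite, and let $\mathsf e_j(S)$ be the $j$th elementary symmetric function of its eigenvalues. Diagonalizing $S$ and using the Cauchy–Binet formula gives
$$\mathbb E\,\mathsf e_j(r^{-2}A_1^TSA_1)=\mathsf e_j(S)\prod_{i=1}^j\frac{n-i}{nr^2}.$$
The logarithm of the product is at most $n\int_0^1\log_+(u/r^2)\,du=2nI(r)$. Therefore, for $t\ge0$,
$$\mathbb E\det(t\,\mathrm{Id}+r^{-2}A_1^TSA_1)\le e^{2nI(r)}\det(t\,\mathrm{Id}+S).$$
Put $S_b=\mathrm{Id}$ and $S_{l-1}=\mathrm{Id}+r_l^{-2}A_l^TS_lA_l$. The matrix in the statement is $S_0$. Apply the last inequality successively with $t=l$ and $S=S_l$, for $l=1,\dots,b$. ∎

### B.2 Estimates for a Block of Layers

Consider $b$ body layers with matrices $W_1,\dots,W_b$. Let $\Omega_0$ be the event that all of them satisfy the bounds of Lemma B.1. For a pattern $\sigma$, let $W_l^\sigma$ be the selected $n\times n$ matrices, which are almost surely invertible. For a unit vector $y$ put
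$$J_l=W_l^\sigma\cdots W_1^\sigma,\qquad y_l=J_ly,\qquad\xi_l=\|y_l\|/\|y_{l-1}\|,\qquad T_l=P_{y_l}J_l,$$
with $J_0=\mathrm{Id}$. Call $(y,\sigma)$ *$\delta$-admissible* if
$$\|\phi_{W_l}(y_{l-1})-y_l\|\le\delta\|y_{l-1}\|\quad\text{for all }l.$$
Given $\varepsilon\in(0,1)$, call it *typical* if
$$\sum_{l=1}^b\big|\log\xi_l-\tfrac12\log\mathscr M\big|\le\varepsilon b\qquad\text{and}\qquad\max_l\|T_l\|\le e^{\varepsilon b}.$$
Its *weight* is
$$\mathcal D(y,\sigma)=\det\Big(\mathrm{Id}+\sum_{l=1}^bT_l^TT_l/\|y_l\|^2\Big)^{1/2}.$$

**Lemma B.4.** *There are $\delta_0\in(0,1/20]$ and $\gamma_0>0$, depending only on $K$ and $\varepsilon$, such that for all $b$, all large $n$ and every fixed unit vector $y$,*
$$\mathbb E\Big[\mathbf 1_{\Omega_0}\sum_\sigma\mathcal D(y,\sigma)\,\mathbf 1\{(y,\sigma)\text{ is $\delta_0$-admissible and not typical}\}\Big]\le(5n)^b\big(20(b+1)e^{-\gamma_0b}\big)^n.$$

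*Proof.* **Law for a fixed pattern.** We split the weights along the activation vector, as in Tseran and Montúfar (2023, Theorem 3.3). Let $U_l\colon\mathbb R^{n-1}\to y_l^\perp$ be an isometry that depends measurably on $y_l$. Put
$$Z_l=\sqrt n\,W_l\hat y_{l-1}\in\mathbb R^{n\times K},\qquad A_l=U_l^TW_l^\sigma U_{l-1}.$$
Given the earlier layers, $W_l\hat y_{l-1}$ and $W_lU_{l-1}$ are independent Gaussians, and the former determines $y_l$. Hence all $Z_l$ and $A_l$ are independent, the $Z_l$ are standard Gaussian, and the $A_l$ are as in Lemma B.3. This joint law does not depend on $\sigma$. Since $T_l=P_{y_l}W_l^\sigma T_{l-1}$, we have $T_l=U_lA_l\cdots A_1U_0^T$.

Let $\max Z_l\in\mathbb R^n$ be the vector of row maxima, and let $\zeta_l=\|\max Z_l\|/\sqrt n$. Admissibility means that $\|\max Z_l-Z_l^\sigma\|\le\delta_0\sqrt n$ for all $l$. Let $N(Z_l)$ count the selections in layer $l$ with this property.

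On $\Omega_0$ we have $\zeta_l\ge1/10$, so admissibility implies $|\log\xi_l-\log\bar\zeta_l|\le20\delta_0$. Then $\mathcal D\le e^{20\delta_0bn}\bar{\mathcal D}$, where $\bar{\mathcal D}^2$ is the determinant of Lemma B.3 with $r_l=\bar\zeta_l$. If $20\delta_0\le\varepsilon/2$, an admissible pair that is not typical forces the event
$$\mathcal B=\Big\{\sum_l\big|\log\bar\zeta_l-\tfrac12\log\mathscr M\big|>\frac{\varepsilon b}2\Big\}\cup\Big\{\max_l\|A_l\cdots A_1\|>e^{\varepsilon b}\Big\}.$$
Summing over $\sigma$ under the common law of $(Z,A)$, the expectation in the statement is at most
$$e^{20\delta_0bn}\,\mathbb E\Big[\bar{\mathcal D}\,\mathbf 1_{\mathcal B}\prod_lN(Z_l)\Big].\tag{4}$$
We apply Hölder's inequality with exponents $p,q,q$, where $p$ comes from Lemma B.2 and $1/p+2/q=1$.

**The weight.** Conditional Jensen and Lemmas B.2 and B.3 give $\|\bar{\mathcal D}\|_{L^p}\le(b+1)^{n/2}(5n)^b$.

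**The bad event.** The sum in $\mathcal B$ is a $10\sqrt{b/n}$-Lipschitz function of $(Z_l)$. By the law of large numbers, its mean is at most $\varepsilon b/4$ for large $n$. So the first part of $\mathcal B$ has probability at most $e^{-\gamma_1bn}$, with $\gamma_1=\varepsilon^2/3200$.

For a unit vector $v$ and an integer $t\ge1$, the moments of the chi-squared distribution give $\mathbb E\|A_l\cdots A_1v\|^{2t}\le e^{bt^2/n}$. Take a $1/2$-net of size at most $5^n$ and $t=\lceil\varepsilon n\rceil$. Then
$$\Pr(\|A_l\cdots A_1\|>e^{\varepsilon b})\le5^n4^te^{-2\varepsilon bt+bt^2/n}\le20^ne^{-\varepsilon^2bn/2}.$$
Thus $\Pr(\mathcal B)\le(b+1)20^ne^{-\gamma_1bn}$.

**The number of selections.** We have
$$N(Z)\le e^{\delta_0n}\prod_{j=1}^n\sum_{k=1}^K\exp\Big(-\big(\max_{k'}Z_{j,k'}-Z_{j,k}\big)^2/\delta_0\Big).$$
Each sum is at most $K$ and tends to $1$ almost surely as $\delta_0\to0$. By independence and dominated convergence, $\|\prod_lN(Z_l)\|_{L^q}\le e^{h(\delta_0)bn}$ for a function with $h(\delta_0)\to0$.

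Choose $\delta_0$ so that $20\delta_0+h(\delta_0)\le\gamma_0:=\gamma_1/(2q)$. Inserting the three estimates into (4) proves the lemma. ∎

**Proposition B.5 (Collapse in a block).** *For $\varepsilon\in(0,1)$ and every sufficiently large $b$ there are $\omega,\kappa>0$ with the following property. For large $n$, with probability at least $1-e^{-\kappa n}$, whenever $\max_l\|W_l'-W_l\|\le\omega$, every Jacobian $J'$ of the perturbed block at every unit vector $x$ satisfies*
$$e^{-3\varepsilon b}\mathscr M^{b/2}\le\|J'x\|\le s_1(J')\le e^{3\varepsilon b}\mathscr M^{b/2},\qquad s_2(J')\le e^{3\varepsilon b}.$$

*Proof.* Put $\delta=\delta_0/(1+4\Lambda)$. Constants $C_b$ may depend on $b$ but not on $n$.

**Every admissible pair is close to a typical pair.** Suppose that $\Omega_0$ holds and that $(x,\sigma)$ is $\delta$-admissible. Define
$$\Sigma(x)=\sum_{l=0}^b\frac{J_l^TJ_l}{\|J_lx\|^2},\qquad\mathcal E=\{y:(y-x)^T\Sigma(x)(y-x)\le\delta^2\}.$$
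Each $y\in\mathcal E$ satisfies $\|J_ly-J_lx\|\le\delta\|J_lx\|$ for $0\le l\le b$. The directions of $J_ly$ and $J_lx$ therefore differ by at most $2\delta$. The map $\phi_{W_l}-W_l^\sigma$ is $2\Lambda$-Lipschitz, so $(\hat y,\sigma)$ is $\delta_0$-admissible. Moreover $\|J_l\hat y\|\le2\|J_lx\|$, which gives $\Sigma(x)\preceq4\Sigma(\hat y)$.

The matrix $\Sigma(\hat y)$ is the matrix defining $\mathcal D(\hat y,\sigma)$ plus $b$ positive semidefinite terms of rank one, each of norm at most $(20\Lambda)^{2b}$. By the matrix determinant lemma,
$$\det\Sigma(x)^{1/2}\le2^nC_b\,\mathcal D(\hat y,\sigma).$$
Let $v_n$ be the volume of the unit ball. Since $\operatorname{vol}\mathcal E=v_n\delta^n\det\Sigma(x)^{-1/2}$, we obtain
$$\int_{\mathcal E}\mathcal D(\hat y,\sigma)\,dy\ge v_n(\delta/2)^n/C_b.$$

Now evaluate the random variable of Lemma B.4 at $\hat y$ and integrate over $\|y\|\le2$. If some ellipsoid $\mathcal E$ as above contains no $y$ with $(\hat y,\sigma)$ typical, this integral is at least $v_n(\delta/2)^n/C_b$. By Markov's inequality, that has probability at most
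$$C_b(5n)^b\big(80(b+1)e^{-\gamma_0b}/\delta\big)^n.$$
Neither $\delta$ nor $\gamma_0$ depends on $b$, so the base is below $1/2$ for large $b$. From now on we work on $\Omega_0$ and outside this event.

**Consequences.** Let $(x,\sigma)$ be $\delta$-admissible. We have found a unit vector $y$ such that $(y,\sigma)$ is typical and $\|J_by\|\le2\|J_bx\|$. Hence $\|J_bx\|\ge\frac12e^{-\varepsilon b}\mathscr M^{b/2}$. Since $J_b-T_b$ has rank one, $s_2(J_b)\le e^{\varepsilon b}$.

To bound $s_1$, iterate the identity
$$\hat y_l^TJ_l=\xi_l\,\hat y_{l-1}^TJ_{l-1}+\hat y_l^TW_l^\sigma T_{l-1}.$$
Every product of consecutive $\xi_l$ is at most $e^{\varepsilon b}\mathscr M^{b/2}$. Therefore
$$s_1(J_b)\le\|\hat y_b^TJ_b\|+\|T_b\|\le(b\Lambda+2)e^{2\varepsilon b}\mathscr M^{b/2}.$$

**Perturbations.** Let $\omega\le1/20$, and let $\sigma$ be active at $x$ for the perturbed block. Then $\|J_l'-J_l\|\le C_b\omega$, $\|J_l'x\|\ge20^{-l}$ and $J_l'x=\phi_{W_l'}(J_{l-1}'x)$. It follows that
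$$\|\phi_{W_l}(J_{l-1}x)-J_lx\|\le C_b\omega,\qquad\|J_{l-1}x\|\ge20^{-b}-C_b\omega.$$
For small $\omega$, the pair $(x,\sigma)$ is thus $\delta$-admissible for the unperturbed weights, and $\|J_b'-J_b\|\le\frac14e^{-\varepsilon b}$. The claimed bounds follow once $b\Lambda+3\le e^{\varepsilon b}$. ∎

### B.3 Combining the Blocks

*Proof of Theorem 3.1.* Take $c=1$ and $\varepsilon<1$, and put $\varepsilon_1=\varepsilon/10$. Apply Proposition B.5 with $\varepsilon_1/3$ in place of $\varepsilon$ and with $e^{\varepsilon_1b}\ge\pi/2$. Divide the body into blocks of length $b$ and fewer than $b$ remaining layers. With the stated probability, all blocks satisfy the proposition and all layers satisfy Lemma B.1.

Any $j$ consecutive layers consist of complete blocks and at most $2b$ further layers. Let $J$ be a Jacobian of their composition $\Psi$ at a unit vector $x$. Multiplying the block estimates gives
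$$\|Jx\|\ge C^{-1}e^{-\varepsilon_1j}\mathscr M^{j/2},\quad s_1(J)\le Ce^{\varepsilon_1j}\mathscr M^{j/2},\quad s_1(J)s_2(J)\le Ce^{2\varepsilon_1j}\mathscr M^{j/2}.\tag{5}$$
This remains true if each layer is perturbed by at most $\omega$, and it holds with $C=1$ for a single block. Part (i) follows.

A great-circle arc splits into finitely many arcs, on each of which one pattern is active. On such an arc, (1) bounds the derivative of $x\mapsto\widehat{\Psi(x)}$ by $s_1s_2/\|Jx\|^2$. Hence
$$\|\widehat{\Psi(x)}-\widehat{\Psi(y)}\|\le\tfrac\pi2C^3e^{4\varepsilon_1j}\mathscr M^{-j/2}\|\hat x-\hat y\|,\tag{6}$$
with the constant $C$ of (5). By the second formula for $d$, a block whose layers are perturbed by at most $\omega$ increases $d$ by at most a factor $e^{6\varepsilon_1b}$.

In part (ii), at most $\kappa L/\omega$ blocks contain a layer perturbed by more than $\omega$. Together with the remaining layers, these blocks increase $d$ by at most the product of their spectral norms. That product is at most $\Lambda^{b+b\kappa L/\omega}e^{\kappa L}$, which is below $e^{\varepsilon_1L}$ for small $\kappa$ and large $L$. Rescaling gives the theorem for general $c$. ∎

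We record (1), (5) and (6) for later use.

**Lemma B.6.** *On the event of Theorem 3.1, suppose that each body layer is perturbed by at most $\kappa$ in spectral norm. Then $\|W'^{(l)}\|\le C$ and $\|\phi_l'(x)\|\ge\|x\|/C$ in the body. If $\Psi$ is a composition of $j$ consecutive perturbed body layers, its Jacobians at $x\neq0$ satisfy $\|P_{Jx}J\|\le Ce^{\varepsilon j}c^{j/2}$. The map $x\mapsto\widehat{\Psi(x)}$ is $C\vartheta^j$-Lipschitz on the unit sphere, where $\vartheta=e^\varepsilon/\sqrt{\mathscr M}$.*

*Proof of Corollary 3.2.* Apply Theorem 3.1 with $\varepsilon/2$. By Cauchy–Schwarz, part (ii) applies to $\theta'$. With probability tending to one, all such $\theta'$ have $\|W'^{(1)}\|\le C\sqrt n$ and $\|W'^{(L)}\|\le C\sqrt L$. So $d(\mathcal N'(x),\mathcal N'(y))\le e^{\varepsilon L}\sqrt{nc^L}$ on the unit ball for large $L$. If $f_*$ is an output of maximal norm, any other output $f$ is within $\|f\|\|\hat f-\hat f_*\|\le d(f,f_*)$ of the ray through $f_*$. ∎

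## C Basics on Training

### C.1 Descent Paths

Let $X^{(l)}=[x_1^{(l)},\dots,x_m^{(l)}]$, with $x_i^{(0)}=x_i$, and let $E=[e_1,\dots,e_m]=\nabla_F\mathcal L$. By the chain rule and homogeneity, the layers of a backpropagation gradient $G$ have the form
$$G^{(l)}=D^{(l)}(X^{(l-1)})^T,\qquad D^{(L)}=E,\qquad\langle D_i^{(l)},W^{(l)}x_i^{(l-1)}\rangle=\langle e_i,f_i\rangle.\tag{7}$$
The column $D_i^{(l)}$ is the gradient with respect to the pre-activations of input $i$. These relations pass to convex combinations.

For gradient descent, the *grid times* are the $t_k$, and integrands are evaluated at the preceding grid time. For gradient flow, every time is a grid time, $G=-\dot\theta$, and statements about $G$ hold almost everywhere. The length of the path is $\ell(t)=\int_0^t\|G\|$.

**Lemma C.1.** *Every descent path satisfies, for grid times $s\le t$,*
$$\alpha\int_s^t\|G\|^2\le\mathcal L(s)-\mathcal L(t).\tag{8}$$
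*It also satisfies $\|G^{(1)}\|_F\le\|W^{(2)}\|\,\|D^{(2)}\|_F\,\|X^{(0)}\|$.*

*Proof.* For gradient descent, (8) holds by definition, and $D_i^{(1)}$ is $W^{(2)T}D_i^{(2)}$ padded with zeros.

For gradient flow we use that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. So, at almost every time, any active pattern gives the correct derivatives of $\mathcal L$ and of $X^{(1)}$ (compare Davis et al., 2020). This yields $\dot{\mathcal L}=-\|G\|^2$ and
$$\|G^{(1)}\|_F^2=-\langle W^{(2)T}D^{(2)},\dot X^{(1)}\rangle.$$
Finally, $\|\dot X^{(1)}\|_F\le\|G^{(1)}\|_F\|X^{(0)}\|$. ∎

### C.2 The Initial Network

From now on $c\le1/\mathscr M$ and $n\ge L/K$. Put $\varepsilon_0=\varepsilon\log\mathscr M/160$.

**Lemma C.2.** *There are constants $\mu,B>0$ such that, for large $L$, the following event $\Omega$ has probability at least $1-\beta/2$. The conclusions of Corollary 3.2 and Lemma B.6 hold with $\varepsilon_0$ in place of $\varepsilon$, and at initialization*
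$$\|F\|_F\le C,\quad\mathcal L\le B,\quad\|W^{(1)}\|\le C\sqrt n,\quad\|W^{(L)}\|_F\le C,\quad s_m(X^{(1)})\ge2\mu\sqrt n.$$
*If $L=o(n)$, we may also require that, uniformly in $i$ and $1\le l<L$,*
$$\|x_i^{(l)}\|^2=(1+o(1))\,\tfrac n{n_0}(c\mathscr M)^l\|x_i\|^2.\tag{9}$$

*Proof.* The ratio of $\|x_i^{(l)}\|^2$ to $\frac n{n_0}(c\mathscr M)^l\|x_i\|^2$ is a product of $l$ independent variables with mean $1$ and variance $O(1/n)$. Doob's maximal inequality gives (9). Also $\mathbb E\|f_i\|^2\le n_L\|x_i\|^2/n_0$, so Markov's inequality bounds $F$ and $\mathcal L$. The bounds on the two weight matrices follow from the law of large numbers.

The matrix $X^{(1)T}X^{(1)}/n$ converges in probability to the Gaussian Gram matrix of the continuous functions $\psi_i(w_1,\dots,w_K)=\max_k\langle w_k,x_i\rangle$. It remains to show that they are linearly independent. Fix $i$. Take $w_3=\dots=w_K$ and choose $w_1,w_2,w_3$ generically subject to
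$$\langle w_1,x_i\rangle=\langle w_2,x_i\rangle>\langle w_3,x_i\rangle.$$
At this point $\psi_i$ is not differentiable in $w_1$. Every other $\psi_j$ is differentiable in $w_1$: if $x_j$ is not parallel to $x_i$, the first row has no tie, and if $x_j$ is a negative multiple of $x_i$, the first row is not maximal. So $\psi_i$ cannot occur in a linear relation. ∎

Put $\eta=Ce^{\varepsilon_0L}\sqrt{nc^L}$. On $\Omega$, Corollary 3.2 gives
$$\operatorname{dist}(F',\mathcal R)\le\eta\qquad\text{whenever }\|\theta'-\theta\|\le\kappa\sqrt L.\tag{10}$$
Let $\kappa_1=\min\{\kappa/2,\ 1/2,\ \mu/(\sqrt K\|X^{(0)}\|)\}$. Within distance $\kappa_1\sqrt L$ of the initialization we have $s_m(X^{(1)})\ge\mu\sqrt n$. As in Nguyen and Mondelli (2020), we use this to bound the gradient of the second layer from below. In this ball,
$$\|G\|\ge\mu\sqrt n\,\|D^{(2)}\|_F,\qquad|\langle e_i,f_i\rangle|\le C\sqrt n\,\|W^{(2)}\|\,\|D_i^{(2)}\|.\tag{11}$$

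**Lemma C.3 (Forward stability).** *Work on $\Omega$. Let $\Delta_l=\|W'^{(l)}-W^{(l)}\|$, and suppose that $\Delta=\max_l\Delta_l$ is sufficiently small. Put $a_{i,l}=\log(\|x_i'^{(l)}\|/\|x_i^{(l)}\|)$. For all $i,j$ and $l<L$,*
$$\|\hat x_i'^{(l)}-\hat x_i^{(l)}\|\le C\Delta,\qquad|a_{i,l}|\le C\sum_k\Delta_k,\qquad|a_{i,l}-a_{j,l}|\le C\sqrt\Delta.$$

*Proof.* Replace the layers one at a time. Lemma B.6 gives
$$\|\hat x_i'^{(l)}-\hat x_i^{(l)}\|\le C\sum_{k\le l}\vartheta^{l-k}\Delta_k,$$
with $\vartheta<1$. In a body layer, $\log\|\phi_W(u)\|$ is $C$-Lipschitz in the matrix $W$ and the unit vector $u$. The first layer contributes $O(\Delta_1)$. Summing over the layers gives the second bound.

In both networks, the directions of inputs $i$ and $j$ differ by at most $C\vartheta^k$ at layer $k$. So layer $k$ contributes at most $C\min\{\Delta,\vartheta^k\}\le C\sqrt\Delta\,\vartheta^{k/2}$ to $a_{i,l}-a_{j,l}$. ∎

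## D Training below the Threshold

Define the *slope* of an output matrix by
$$S(F)=\sum_i|\langle e_i,f_i\rangle|+\|EF^T\|_F.$$

### D.1 The Gradient Dominates the Slope

**Lemma D.1.** *On $\Omega$, every descent path satisfies $S(F)\le C\|G\|$ at all grid times $t$ with $\ell(t)\le\kappa_1\sqrt L$.*

*Proof.* We have $EF^T=G^{(L)}W^{(L)T}$. By (11), it suffices to bound $\|W^{(L)}\|$ and $\|W^{(2)}\|$.

At any time up to $t$, at least $L/2$ body layers have moved by at most $1$. For these layers, (7) and $\operatorname{rank}G^{(l)}\le m$ give
$$|\langle E,F\rangle|=|\langle G^{(l)},W^{(l)}\rangle|\le C\|G^{(l)}\|_F.$$
Thus $|\langle E,F\rangle|\le C\|G\|/\sqrt L$, and so $\int_0^t|\langle E,F\rangle|\le C$. By the balancing identity of Du et al. (2018), which follows from (7), every layer satisfies
$$\|W^{(l)}(t)\|_F^2-\|W^{(l)}(0)\|_F^2=-2\int_0^t\langle E,F\rangle+\sum_{t_k<t}h_k^2\|G_k^{(l)}\|_F^2\le C.\tag{12}$$
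The sum is absent for gradient flow, and otherwise it is bounded by (8). In particular, $\|W^{(L)}(t)\|\le C$.

Let $R$ be the maximum of $1$ and of $\|W^{(2)}\|$ over the grid times up to $t$. Lemma C.1 and (11) give
$$\|X^{(1)}(s)-X^{(1)}(0)\|_F\le CR\,\ell(t)/\sqrt n\qquad(s\le t).$$
For a grid time $s\le t$, write
$$V:=W^{(2)}(s)-W^{(2)}(0)=-\Big(\int_0^sD^{(2)}\Big)X^{(1)}(0)^T-\int_0^sD^{(2)}\big(X^{(1)}-X^{(1)}(0)\big)^T.$$
The first term has rank at most $m$. The second has nuclear norm at most $CR\,\ell(t)^2/n\le CR$, since $L\le Kn$. Hence $\|V\|_*\le\sqrt m\|V\|_F+CR$. By (12),
$$\|V\|_F^2\le C+2\|W^{(2)}(0)\|\,\|V\|_*\le C(R+\|V\|_F).$$
So $\|W^{(2)}(s)\|\le C\sqrt R$. Maximizing over $s$ gives $R\le C$. ∎

### D.2 A Łojasiewicz Inequality for the Outputs

The next proof follows a curve of smallest slope, as in Kurdyka (1998).

**Lemma D.2.** *For every $B>0$ there are a finite set $\mathcal C\subset\mathbb R$ and a constant $C$ such that all $F$ with $\mathcal L(F)\le B$ satisfy*
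$$\operatorname{dist}(\mathcal L(F),\mathcal C)\le C\big(S(F)+\operatorname{dist}(F,\mathcal R)\big).$$

*Proof.* **Reduction to $\mathcal R$.** For the square loss put $S_0=S$. For the cross-entropy put
$$u_{ia}=\max_{a'}f_{ia'}-f_{ia},\qquad\pi_{ia}=e_{ia}u_{ia},\qquad S_0=\sum_i\Big|\sum_a\pi_{ia}\Big|+\sum_a\Big|\sum_i\pi_{ia}\Big|.$$
Here $e_{ia}=\exp(-u_{ia})/\sum_{a'}\exp(-u_{ia'})-\mathbf 1\{a=y_i\}$, and the denominator is at least $1$. So $S_0$ is globally Lipschitz.

Since $\sum_ae_{ia}=0$, we have $\sum_a\pi_{ia}=-\langle e_i,f_i\rangle$. Let $vr^T$ be a nearest point of $\mathcal R$, and let $a_*$ index a largest coordinate of $v$. Then
$$\sum_i\pi_{ia}=(EF^T)_{aa_*}-(EF^T)_{aa}+O(\operatorname{dist}(F,\mathcal R)).$$

For both losses, therefore, $S_0\le C(S+\operatorname{dist}(F,\mathcal R))$. Moreover $\mathcal L$ and $S_0$ are Lipschitz within distance $1$ of $\{\mathcal L\le B\}$. After enlarging $B$, it suffices to prove $\operatorname{dist}(\mathcal L,\mathcal C)\le CS_0$ on $\mathcal R\cap\{\mathcal L\le B\}$.

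**Reduction to a curve.** By compactness of $[0,B]$, it is enough to show the following for each $\lambda\in[0,B]$: there is $C$ with $|\mathcal L-\lambda|\le CS_0$ at all points of $\mathcal R$ whose loss is close to $\lambda$.

Suppose this fails. The infimum of $S_0$ over a level set of $\mathcal L$ in $\mathcal R$ is a definable function of the level. By the facts in Appendix A, there is then a definable curve $F(z)=v(z)r(z)^T$, for small $z>0$, with
$$\|v\|=1,\qquad r\ge0,\qquad|\mathcal L-\lambda|=z,\qquad S_0=o(z).$$
In the rest of this proof, primes denote derivatives in $z$. We have $|\mathcal L'|=1$. We obtain a contradiction by showing that $\mathcal L'\to0$.

**Square loss.** Here $r$ is bounded, and
$$\mathcal L'=\langle Er,v'\rangle+\sum_i\langle e_i,v\rangle r_i'.$$
We have $\|Er\|=\|EF^T\|_F=o(z)$, and $v'=O(1/z)$ by (3). For each $i$, either $r_i\le z^2$ for all small $z$, or $r_i>z^2$ for all small $z$. In the first case $r_i'\to0$. In the second case the $i$th term equals $\langle e_i,f_i\rangle(\log r_i)'=o(z)\,O(1/z)$. So $\mathcal L'\to0$.

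**Cross-entropy.** Here $u_{ia}=r_iw_a$ with $w_a=\max v-v_a$, and $\mathcal L'=-\sum_{i,a}e_{ia}u_{ia}'$. For small $z$, each pair $(i,a)$ stays in one of three classes.

- If $u_{ia}\le z^2$, then $\pi_{ia}=O(z^2)$, and $e_{ia}u_{ia}'\to0$ by (3).
- If $u_{ia}\ge z^{-2}$, then $a\ne y_i$, because $u_{iy_i}\le\mathcal L$. So $|e_{ia}|\le u_{ia}^{-2}$. Again $\pi_{ia}=O(z^2)$, and $|e_{ia}u_{ia}'|\le|(1/u_{ia})'|\to0$.
- The remaining pairs form a set $\Gamma$, on which $(\log u_{ia})'=O(1/z)$.

The row and column sums of $\pi$ restricted to $\Gamma$ are thus $o(z)$. The vector $((\log u_{ia})')_\Gamma$ lies in the range of the fixed linear map $(\varphi,\psi)\mapsto(\varphi_i+\psi_a)_\Gamma$, because $u_{ia}=r_iw_a$. So it has a preimage of norm $O(1/z)$. Consequently
$$\sum_\Gamma e_{ia}u_{ia}'=\sum_\Gamma\pi_{ia}(\varphi_i+\psi_a)=o(z)\,O(1/z),$$
and again $\mathcal L'\to0$. ∎

### D.3 Proof of Theorem 3.3(i)

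Work on $\Omega$. The upper bound on $n$ gives $\eta\le Ce^{\varepsilon_0L}\mathscr M^{-\varepsilon L/2}$, which is exponentially small in $L$.

Let $t\le e^{\gamma\sqrt L}$ be a grid time such that $\ell\le\kappa_1\sqrt L$ at all earlier grid times. At those times, (10) and Lemmas D.1 and D.2 give
$$\operatorname{dist}(\mathcal L,\mathcal C)\le C(\|G\|+\eta).$$
We split the path according to its speed $\|G\|$.

Fix $u\in[\eta,1]$. When the speed lies in $(u/2,u]$, the loss lies in one of $|\mathcal C|$ intervals of length $Cu$. The loss is nonincreasing, so by (8) the integral of $\|G\|^2$ between the first and last grid times in one interval is at most $Cu$. The length traveled there at speeds in $(u/2,u]$ is at most $(2/u)\,Cu$. For gradient descent, the step that leaves the last grid time adds at most $1$ at these speeds. Hence these speeds contribute at most $C$ to $\ell(t)$.

Speeds above $1$ contribute at most $B/\alpha$. Speeds below $1/(2+t)$ contribute at most $1$. Since $1/(2+t)\ge\eta$ for large $L$, summing over dyadic values of $u$ gives
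$$\ell(t)\le C\log(2+t).$$
For small $\gamma$ this is at most $\kappa_1\sqrt L/2$. By induction over the steps, or by continuity for gradient flow, the bound holds up to time $e^{\gamma\sqrt L}$.

The path therefore stays in the ball of Corollary 3.2. By (10), $\mathcal L\ge\mathcal L_{\rm ray}-C\eta$ along it. Decreasing $\gamma$ if necessary gives both assertions. ∎

## E Training above the Threshold

*Proof of Theorem 3.3(ii).* Put $\rho=n^{-\varepsilon/16}$. The lower bound on $n$ implies
$$\sqrt{nc^L}\ge\rho^{-4},\qquad e^{\varepsilon_0L}\le\rho^{-1/10},\qquad L=O(\log n).$$
We work on $\Omega$ and on further events of probability $1-o(1)$. We claim that every generalized gradient within distance $\rho$ of the initialization satisfies
$$\|G\|\ge\rho^{-2}\|E\|_F/C.\tag{13}$$
As in Allen-Zhu et al. (2019), we use that few units change their active row.

**Backward vectors at initialization.** Fix a training input and omit its index. Let $\overline W^{(l)}$ be its active matrices. For a unit vector $v\in\mathbb R^{n_L}$ put
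$$q_{L-1}=W^{(L)T}v,\qquad q_{l-1}=\overline W^{(l)T}q_l,\qquad\tau_l=c^{(L-1-l)/2}.$$
By (9), $\|x^{(l)}\|\tau_l\ge\rho^{-4}/C$. Since $\langle q_l,x^{(l)}\rangle=\langle v,f\rangle$, the component of $q_l$ along $x^{(l)}$ has norm at most $C\rho^4\tau_l$.

Given all pre-activations at this input, the matrices $W^{(l+1)}P_{x^{(l)}}$ are independent projected Gaussian matrices. Conditioning also on the layers after $l+1$, the vector $P_{x^{(l)}}q_l$ is centered Gaussian with covariance $\frac cn\|q_{l+1}\|^2P_{x^{(l)}}$. For $l=L-1$ the covariance is $\frac1nP_{x^{(l)}}$. With probability $1-o(1)$, all these Gaussian norms have relative error $O(n^{-1/4})$. Backward induction and a union bound over the coordinates then give
$$\|q_l\|=(1+o(1))\tau_l,\qquad\|P_{x^{(l)}}q_l\|_\infty\le C\tau_l\log n/\sqrt n\qquad(1\le l<L).\tag{14}$$
Apply this to the standard basis vectors of $\mathbb R^{n_L}$ and their normalized pairwise sums. By linearity, (14) then holds uniformly in $v$.

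**Changes of pattern.** For a given unit, the two largest of its $K$ entries in $W^{(l)}\hat x^{(l-1)}$ differ by less than $\sqrt{\rho/n}$ with probability $O(\sqrt\rho)$. With probability $1-o(1)$, every body layer has at most $C\sqrt\rho\,n$ such units.

Let $\|\theta'-\theta\|\le\rho$, choose any pattern active for $\theta'$, and define $\overline W'^{(l)}$ and $q_l'$ accordingly. By Lemma C.3, the vector $W^{(l)}\hat x^{(l-1)}$ changes by at most $C\rho$. So at most $C\rho n$ of the other units change their active row. Together with (14), this gives
$$\|(\overline W'^{(l)}-\overline W^{(l)})^Tq_l\|\le C(\rho+\rho^{1/4}\log n)\tau_l\le C\rho^{1/5}\tau_l.\tag{15}$$

**Backward stability.** Assume for now that $|\langle v,f'\rangle|\le\rho^{-2}$. Put $w_l=q_l'-q_l$ and $P_l'=P_{x'^{(l)}}$. Lemma C.3 gives $\|x'^{(l)}\|\ge\|x^{(l)}\|/2$ and
$$|\langle w_l,\hat x'^{(l)}\rangle|\le\frac{\rho^{-2}}{\|x'^{(l)}\|}+\frac C{\|x^{(l)}\|}+C\rho\|q_l\|\le C\rho\tau_l.\tag{16}$$
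The matrix $\overline W'^{(l)T}$ maps $(x'^{(l)})^\perp$ into $(x'^{(l-1)})^\perp$. By (15) and (16),
$$P_{l-1}'w_{l-1}=\overline W'^{(l)T}P_l'w_l+z_{l-1},\qquad z_l\perp x'^{(l)},\qquad\|z_l\|\le C\rho^{1/5}\tau_l,$$
where we set $z_{L-1}=P'_{L-1}w_{L-1}$. Let $J_l'$ be the Jacobian of the perturbed layers $2,\dots,l$, with $J_1'=\mathrm{Id}$. Then
$$P_1'w_1=\sum_{l=1}^{L-1}(P_l'J_l')^Tz_l.$$
Lemma B.6 bounds $\|P_l'J_l'\|$ by $Ce^{\varepsilon_0L}c^{(l-1)/2}$. Hence
$$\|q_1'-q_1\|\le CL\rho^{1/10}\tau_1=o(\tau_1).$$
This holds for every active pattern. So every convex combination of the vectors $q_1'$ has norm at least $\tau_1/2$.

**The gradient bound.** Take a generalized gradient at $\theta'$ and an index $i$ with $e_i\ne0$ there. Let $v=\hat e_i$.

If $|\langle v,f_i'\rangle|\le\rho^{-2}$, then $W'^{(2)T}D_i^{(2)}/\|e_i\|$ is a convex combination as above. Thus $\sqrt n\,\|D_i^{(2)}\|\ge\rho^{-4}\|e_i\|/C$. Otherwise the second inequality in (11) gives $\sqrt n\,\|D_i^{(2)}\|\ge\rho^{-2}\|e_i\|/C$. The first inequality in (11) now proves (13).

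**Convergence.** For both losses, $\|E\|_F\ge\mathcal L/C$ when $\mathcal L\le B$. By Cauchy–Schwarz and $\dot{\mathcal L}=-\|G\|^2$, gradient flow stays within distance $\rho$ of the initialization until time $t_*=\rho^2/B$. Until then, $\dot{\mathcal L}\le-\rho^{-4}\mathcal L^2/C$. So $\mathcal L(t_*)\le C\rho^2$. Since $\rho\le c^{\varepsilon L/16}$ and the loss is nonincreasing, the claim follows. ∎

## F The Rank-One Plateau

*Proof of Theorem 3.4.* Work on $\Omega$. All $o(1)$ terms are uniform over $\Omega$ and over descent paths. The assumptions give $\eta T\to0$.

Let $\mathcal L_1<\mathcal L_2<\cdots$ be the distinct values of $\frac12(\|Y\|_F^2-\lambda)$, where $\lambda$ is zero or an eigenvalue of $YY^T$. Then $\mathcal L_1=\frac12\sum_{j\ge2}s_j(Y)^2$. By the Eckart–Young theorem and (10),
$$\mathcal L\ge\mathcal L_1-C\eta\qquad\text{within distance }\kappa\sqrt L\text{ of the initialization.}\tag{17}$$

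**Outputs near the initialization.** Suppose that $\|\theta'-\theta\|=o(1)$ and $\mathcal L\le B$. By Lemma C.3 and (9), the last hidden vectors have norms at most $C\sqrt n\,e^{o(\sqrt L)}$, and the ratios of these norms tend to $\|x_i\|/\|x_j\|$. By Lemma B.6, their directions differ by at most $C\vartheta^L$. Since $F$ is bounded and $\log n=o(L)$,
$$F=F\bar r\bar r^T+o(1).\tag{18}$$

**The initial phase.** The theorem is trivial for $t\le1$, so assume that the path continues beyond time $1$. By (8), there is a grid time $t_*\le(nL)^{-1/2}$ with
$$\|G(t_*)\|^2\le C\sqrt{nL}=o(n),\qquad\ell(t_*)^2\le C(nL)^{-1/2}=o(1/L).$$
At this time $\sum_l\Delta_l=o(1)$. By Lemma C.3, the norms in (9) are unchanged to first order. So $X^{(L-1)}/\sqrt n=u\bar r^T+o(1)$ for a vector $u$ with $\|u\|\ge1/C$.

Since $G^{(L)}=E(X^{(L-1)})^T=o(\sqrt n)$, we get $E\bar r=o(1)$. With (18), this gives
$$\mathcal L(t_*)=\tfrac12\big(\|Y\|_F^2-\|Y\bar r\|^2\big)+o(1).\tag{19}$$
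Under (a), this is $\mathcal L_1+o(1)$. Under (b), interlacing gives $\|Y\bar r\|>s_2(Y)$. In both cases $\mathcal L\le\mathcal L_2-\tau$ from time $t_*$ on, for every sufficiently small constant $\tau>0$.

**A gradient inequality.** We claim that if $\min_i\|f_i\|\ge\tau$, $\mathcal L\le\mathcal L_2-\tau$ and $\operatorname{dist}(F,\mathcal R)\le\eta$, then
$$\mathcal L-\mathcal L_1\le C(S^2+\eta).\tag{20}$$
By Lipschitz continuity we may halve $\tau$ and take $F=vr^T$ with $\|v\|=1$ and $r\ge0$. Put $w=Y^Tv$. Then
$$\langle e_i,f_i\rangle=r_i(r_i-w_i),\qquad EF^T=(\|r\|^2v-Yr)v^T,\qquad2\mathcal L=\|Y\|_F^2-\|w\|^2+\|r-w\|^2.$$
Thus $\|r-w\|\le CS$ and $\big\|YY^Tv-\|r\|^2v\big\|\le CS$.

Let $\lambda$ be the eigenvalue of $YY^T$ nearest to $\|r\|^2$. The component of $v$ outside its eigenspace is $O(S)$, so $\|w\|^2=\lambda+O(S^2)$. Hence $\mathcal L=\mathcal L_j+O(S^2)$ for some $j$. If $j=1$, this is (20). If $j\ge2$, then $S^2\ge\tau/C$, and (20) holds because $\mathcal L$ is bounded.

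**The plateau.** Let $t\in[t_*,T]$ be a grid time such that
$$\ell\le\kappa_1\sqrt L\quad\text{and}\quad\min_i\|f_i\|\ge\tau\qquad\text{at all grid times in }[t_*,t).\tag{21}$$
A single step has length at most $\sqrt{B/\alpha}$, so (17) holds up to and including time $t$. Put $U=\mathcal L-\mathcal L_1+C\eta\ge0$.

By (20) and Lemma D.1, we have $U\le C\|G\|^2$ as long as $U\ge C'\eta$, for a suitable constant $C'$. During this stage, (8) shows that $U$ decays at least like $e^{-(s-t_*)/C}$ in the time $s$. It also shows that $\sqrt U$ decreases by at least $1/C$ times the length traveled. Once $U<C'\eta$, the remaining length is at most $C\sqrt{T\eta}=o(1)$, by (8) and Cauchy–Schwarz. Therefore
$$U(t)\le Ce^{-t/C}+C'\eta,\qquad\ell(t)\le C\sqrt{U(t_*)}+o(1).\tag{22}$$

It remains to check that the conditions in (21) hold strictly at time $t$. The length condition follows from (22).

Under (a), we have $U(t_*)=o(1)$, so $\ell(t)=o(1)$ and (18) applies. It gives
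$$\mathcal L=\mathcal L_1+\tfrac12\|F\bar r-Y\bar r\|^2+o(1).$$
Since $\mathcal L\le\mathcal L_1+o(1)$, we get $F=Y\bar r\bar r^T+o(1)$. So $\min_i\|f_i\|\ge2\tau$ if $3\tau\le\|Y\|\min_i\bar r_i$.

Under (b), replace $F$ by a nearest point of $\mathcal R$ and set its $i$th column to zero. This changes the loss by at most $C(\|f_i\|+\eta)$, and the new loss is at least $\frac12(\|Y\|_F^2-\|Y_{-i}\|^2)$. Comparing with (19) gives $\|f_i\|\ge2\tau$ for small $\tau$.

By induction or continuity, (22) holds for all $t\le T$. Since $\eta=o(1/T)$, the theorem follows. ∎

## G Near-Identity Initialization

*Proof of Proposition 4.1.* We use the bounds on the first layer from Lemma C.2 and the norm bounds from Lemma B.1. Within distance $\tau/\sqrt L$ of the new initialization, body layer $l$ has the form $x\mapsto x+\phi_{V_l}(x)$, with $\sum_l\|V_l\|\le C\tau$. Hence
$$\|X^{(L-1)}-X^{(1)}(0)\|_F\le C\tau\sqrt n.$$
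For small $\tau$ this gives $s_m(X^{(L-1)})\ge\mu\sqrt n$, and so $\|G^{(L)}\|_F^2\ge2\mu^2n\mathcal L$.

While gradient flow stays in this ball, it satisfies $\mathcal L(t)\le e^{-2\mu^2nt}\mathcal L(0)$ and has length at most $C\sqrt{\mathcal L(0)/n}$. Markov's inequality over the output layer gives $\mathcal L(0)\le C$ with the required probability. The length is then $o(L^{-1/2})$, so the flow never leaves the ball. ∎
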